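\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\pspace}{\textsc{PSpace}}
\newcommand{\expspace}{\textsc{ExpSpace}}
\newcommand{\twoexpspace}{\textsc{2ExpSpace}}

\title{A Simpler Proof of the Complexity of Model-checking QATL$^*$
on One-counter Game Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
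Vester proved that model-checking the quantitative alternating-time temporal
logic QATL$^*$ on turn-based one-counter game models is \twoexpspace-complete,
and that the data complexity is \pspace-complete for unit weights and
\expspace-complete for binary weights. We give a simpler proof of this theorem
which uses no earlier result on one-counter systems or two-way automata. All
upper bounds come from one algorithm, which guesses truth values and positional
strategies in order of increasing counter value. Ramsey's theorem shows that a
finite part of this guess is enough. All lower bounds come from one reduction,
in which only a module for subtracting a constant is varied. Besides the
theorems of Ramsey and Savitch, we assume only the translation of LTL into
deterministic parity automata and the positional determinacy of parity games.
\end{abstract}

\section{Introduction}

Formulas of the logics ATL and ATL$^*$ \cite{AHK02} say that a group of players
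can enforce a temporal property against the remaining players. The quantitative
versions QATL and QATL$^*$ \cite{BG13} can also refer to a resource. For
example, if $r$ is the charge of a battery, then
\[
\coal{\{\mathrm{robot}\}}\big(\G\F\,\mathit{deliver}\wedge
\G(r<2\rightarrow\coal{\{\mathrm{operator}\}}\F(r\ge 10))\big)
\]
says that a robot can keep delivering in such a way that, whenever its battery
is low, the operator is able to recharge it. When $r$ is a single unbounded
counter, such formulas are evaluated in one-counter games.

Vester \cite{Ves14} (see also \cite{Ves15}) determined the complexity of this
model-checking problem. For QATL$^*$ it is \twoexpspace-complete, whether the
counter updates lie in $\{-1,0,1\}$ or are written in binary. The data
complexity is \pspace-complete in the first case and \expspace-complete in the
second. His upper bounds build a model-checking game connective by connective,
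expand the binary weights into gadgets, and then apply Serre's theorem on
one-counter parity games \cite{Ser06}, which in turn rests on alternating
two-way automata \cite{Var98}. The two lower bounds for data complexity are
imported from \cite{BJK10} and \cite{GHOW10}. The third passes through a game
with doubly exponentially many control states, and refers to
\cite{KMTV00,BMP05} for the formula that compresses this game.

\subsection{Contribution}

We prove the whole theorem by one algorithm and one reduction.

The algorithm guesses the truth values of all state subformulas at once,
together with positional strategies that justify them. The guess is correct if
it passes some local tests and a single coloured graph has no odd infinite
path. Such a guess can be searched for in one pass over the counter values,
keeping only a summary of the finite paths seen so far. This replaces both the
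model-checking game and Serre's theorem. Nesting, negation, counter constraints
and binary weights need no gadgets.

The reduction writes a computation of a Turing machine as a sequence in which
each symbol depends on those $D$, $D+1$ and $D+2$ places earlier. The counter
holds an index into this sequence, so all that has to be implemented is the
subtraction of $D$. A path does this for polynomial $D$, one binary weight does
it for exponential $D$, and a loop timed by a clock does it for doubly
exponential $D$. The clock is one fixed periodic sequence, independent of the
simulated computation, and we write out its LTL formula in full. The game stores
no tape position and has no separate test for the initial configuration.

\subsection{Related work}

The complexity results are Vester's, and the techniques that we combine have
well-known sources. Guessing a labelling by subformulas is standard in automata
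constructions for branching-time logics; see \cite{BM17} for ATL$^*$. Summaries
of two-way paths go back to Shepherdson \cite{She59}, and Vardi \cite{Var98}
combines such summaries with guessed positional strategies. Our use of Ramsey's
theorem is the one made by B\"uchi \cite{Buc62} and by Sistla, Vardi and Wolper
\cite{SVW87}; see also \cite{Pec85} for two-way automata on infinite words and
\cite{FL12} for parity conditions.

The closest work on lower bounds is that of Jan\v{c}ar, Osi\v{c}ka and Sawa
\cite{JOS23}. They give a direct proof of Hunter's result \cite{Hun15} that
succinct one-counter reachability games are \expspace-hard, and theirs is the
simplest route we know to that part of the theorem. We take from them the use of
the counter as an index into the whole computation table. The game of checking a
table backwards is older \cite{CKS81,JS07} and is used in \cite{Ves14} too. We
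remove the final checking phase of their game and extend it to doubly
exponential space. Our clock is the switch-graph counter of \cite{DGKMW16}.
Letting an opponent mark one position, which LTL then compares with another
position of the same address, is a standard device \cite{KMTV00,BMP05}.

\section{Preliminaries}

\begin{definition}
A one-counter game model $\M$ consists of a finite set $S$ of states, each
labelled with a set of propositions and owned by one of finitely many players,
and a finite set $R\subseteq S\times\Z\times S$ of weighted transitions. It is
an OCGM if all weights lie in $\{-1,0,1\}$, and a succinct model (SOCGM) if the
weights are arbitrary and written in binary.
\end{definition}

A \emph{configuration} is a pair $(s,i)\in S\times\N$. The owner of $s$ may move
from it to $(s',i+z)$ if $(s,z,s')\in R$ and $i+z\ge0$. A \emph{play} is an
infinite sequence of configurations linked by moves, and strategies may depend
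on the whole history. Since the logic speaks about infinite plays, every
configuration is taken to have a move.\footnote{One may instead allow stuck
configurations and let them move to a specially labelled sink. Our algorithm is
unchanged by this, and the models in our lower bounds never get stuck.}

All our \emph{graphs} are directed, with edges $(u,c,v)$ carrying a colour $c$
from a finite subset of $\N$. Paths and cycles have at least one edge and may
repeat vertices. The colour of a finite path is the least colour on it. The
colour of an infinite path is the least colour that it sees infinitely often.
This does not change if the path is cut into finite pieces and each piece is
replaced by one edge of the same colour. A path is \emph{even} or \emph{odd}
according to its colour, and a graph is \emph{even} if all its infinite paths
are even. A finite graph is even exactly when it has no odd cycle.

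A \emph{parity game} is a graph without dead ends whose vertices are divided
between players $0$ and $1$. Player $0$ wins the even infinite paths and player
$1$ the odd ones. We use two classical results.

\begin{proposition}[\cite{EJ91,Zie98}]\label{prop:pos}
The vertices of a finite or infinite parity game can be partitioned into $W_0$
and $W_1$ so that each player $p$ has a positional strategy under which all
plays starting in $W_p$ stay in $W_p$ and are won by $p$.
\end{proposition}

\begin{proposition}[\cite{WVS83,Pit07}]\label{prop:dpa}
From an LTL formula of size $\ell$ one can compute, in time $2^{2^{O(\ell)}}$, a
deterministic parity automaton that accepts exactly its models.
\end{proposition}

We also use Ramsey's theorem: if the pairs $i<j$ of natural numbers are divided
into finitely many classes, then some infinite set has all its pairs in one
class. Finally, by Savitch's theorem, a nondeterministic algorithm can be made
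deterministic at the cost of squaring its space.

\section{Quantitative alternating-time temporal logic}

The state formulas $\Phi$ and path formulas $\Psi$ of QATL$^*$ are
\begin{align*}
\Phi&::=p\mid r\bowtie c\mid\neg\Phi\mid\Phi\vee\Phi\mid\coal{A}\Psi,\\
\Psi&::=\Phi\mid\neg\Psi\mid\Psi\vee\Psi\mid\X\Psi\mid\Psi\U\Psi.
\end{align*}
Here $p$ is a proposition, $A$ is a set of players, $c\in\Z$, and $\bowtie$ is
one of $<,\le,=,\ge,>$ or congruence modulo a positive integer. A configuration
$(s,i)$ satisfies $p$ if $p$ labels $s$, and satisfies the \emph{counter
constraint} $r\bowtie c$ if $i\bowtie c$. It satisfies $\coal{A}\Psi$ if the
players in $A$ have strategies under which every play from $(s,i)$ satisfies
$\Psi$. Path formulas are read as in LTL, a state formula being evaluated at the
first configuration of the play. The operators $\F$ and $\G$ are the usual
abbreviations.

The \emph{skeleton} of $\coal{A}\Psi$ is the LTL formula obtained from $\Psi$ by
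regarding its maximal state subformulas as propositions. In the fragment QATL,
each $\coal{A}$ is followed by $\X\Phi$, $\G\Phi$ or $\Phi\U\Phi'$ for state
formulas $\Phi,\Phi'$. Its skeletons therefore have bounded size.

Model-checking asks whether $\M,x_0\models\Phi$ for a given model,
configuration and state formula. \emph{Combined complexity} counts $\Phi$ as
part of the input. For \emph{data complexity}, upper bounds hold for every fixed
$\Phi$ and lower bounds for some fixed $\Phi$. Our upper bounds allow the
numbers in $\Phi$ and $x_0$ to be written in binary, while our lower bounds use
no counter constraints and start with counter value $0$. So the encoding of
these numbers does not matter.

\section{Model-checking QATL and QATL$^*$}

Fix $\M$, $x_0$ and $\Phi$. We first describe an infinite certificate for
$\M,x_0\models\Phi$, and then show how to decide whether one exists.

\subsection{A certificate for QATL$^*$}

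For each subformula $\theta=\coal{A}\Psi$ of $\Phi$, take a deterministic parity
automaton for its skeleton, with initial state $q_\theta$. Let $Q$, $\delta$ and
$\Omega$ be the state set, transition function and colouring of the disjoint
union of these automata.

A \emph{labelling} $\lambda$ assigns to every configuration a set of state
subformulas of $\Phi$. It defines a parity game $\mathcal G_\lambda$ on the
pairs $(x,q)$, where $x$ is a configuration and $q\in Q$. Every move $x\to x'$
gives an edge of colour $\Omega(q)$ from $(x,q)$ to $(x',\delta(q,\lambda(x)))$,
where an automaton ignores the formulas that are not propositions of its
skeleton. If $q$ is in the automaton for $\coal{A}\Psi$, then player $0$ owns
$(x,q)$ exactly when a member of $A$ owns $x$.

\begin{definition}
A certificate consists of a labelling $\lambda$, a map $g$ assigning a claimed
winner $g(v)\in\{0,1\}$ to each vertex $v$ of $\mathcal G_\lambda$, and a graph
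$H$ on these vertices, such that:
\begin{itemize}
\item[(C1)] $\Phi\in\lambda(x_0)$, and every $\lambda(x)$ is correct on
propositions and counter constraints and respects $\neg$ and $\vee$.
\item[(C2)] For each subformula $\theta=\coal{A}\Psi$ and each $x$, we have
$\theta\in\lambda(x)$ if and only if $g(x,q_\theta)=0$.
\item[(C3)] At each vertex $v$, the graph $H$ keeps one outgoing edge of
$\mathcal G_\lambda$ if player $g(v)$ owns $v$, and all of them otherwise. It
adds $g(v)$ to their colours.
\item[(C4)] The two ends of each edge of $H$ have the same value of $g$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:cert}
$\M,x_0\models\Phi$ if and only if there is a certificate whose graph $H$ is
even.
\end{proposition}

\begin{proof}
Suppose that $\lambda$ gives the true values of all proper state subformulas of
$\theta=\coal{A}\Psi$. As the automaton is deterministic, plays from $x$
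correspond bijectively to plays from $(x,q_\theta)$, and strategies of $A$
correspond to strategies of player $0$. A play satisfies $\Psi$ exactly when its
counterpart is even. Hence
\begin{equation}\label{eq:game}
\M,x\models\theta\iff
\text{player $0$ wins $\mathcal G_\lambda$ from $(x,q_\theta)$.}
\end{equation}

If $\M,x_0\models\Phi$, let $\lambda$ be the true labelling, and take $g$ and
$H$ from the partition and the strategies of Proposition~\ref{prop:pos}. By
\eqref{eq:game} this is a certificate. An infinite path of $H$ stays in one set
$W_p$ and is a play won by $p$, so it is even once $p$ is added to its colours.

Conversely, take a certificate with $H$ even. By (C3) and (C4), player $g(v)$
can keep a play from $v$ inside $H$, and $g$ is constant along this play. Its
colour in $\mathcal G_\lambda$ therefore has parity $g(v)$. So $g(v)$ is the
true winner from $v$. Now (C1), (C2) and \eqref{eq:game} show, by induction on
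subformulas, that $\lambda$ is the true labelling. In particular $\Phi$ holds
at $x_0$.
\end{proof}

\subsection{Searching for a certificate}

We shall cut a certificate into columns according to the counter value and read
it as a word. This leads to the following setting.

Let $V$ be a finite set and $\Gamma$ a finite alphabet, with $I\subseteq\Gamma$
and $T\subseteq\Gamma^2$. A finite or infinite word $a_0a_1\dots$ is
\emph{legal} if $a_0\in I$ and all pairs $(a_j,a_{j+1})$ are in $T$. Each letter
$a$ comes with a finite set $E(a)\subseteq V\times\N\times\{-1,0,1\}\times V$.
The \emph{graph of a word} has a \emph{column} $V\times\{j\}$ for each position
$j$. For each $(u,c,e,v)\in E(a_j)$ it has an edge of colour $c$ from $(u,j)$ to
$(v,j+e)$, provided that column $j+e$ exists.

\begin{lemma}\label{lem:search}
Suppose that $|V|$, the colours and the bit lengths of the letters are at most
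$k$, and that $E$ and membership in $\Gamma,I,T$ are computable in space
polynomial in $k$. Then one can decide in space polynomial in $k$ whether some
legal infinite word has an even graph.
\end{lemma}

\begin{proof}
The \emph{summary} $G|Y$ of a finite graph $G$ on a set $Y$ of its vertices is
the graph on $Y$ that has an edge $(u,c,v)$ whenever $G$ has a path of colour
$c$ from $u$ to $v$. Summaries can be substituted for graphs:
\begin{itemize}
\item[(S)] Let $K$ be a finite graph such that all vertices common to $G$ and
$K$ lie in $Y$. Then $G\cup K$ and $(G|Y)\cup K$ have the same summary on the
vertices of the latter. If $G$ has no odd cycle, then one of these two graphs
has an odd cycle exactly when the other does.
\end{itemize}
For the first statement, contract the maximal stretches of $G$-edges in a path,
or expand the edges of $G|Y$. For the second, note that an odd cycle must use an
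edge of $K$, and so can be started at a vertex of $K$.

Given a word, let $H_j$ be the graph of its prefix $a_0\dots a_j$. For $i\le j$,
let $P_{i,j}$ be the graph on $V$ that has an edge $(u,c,v)$ whenever $H_j$ has
a path of colour $c$ from $(u,i)$ to $(v,j)$. This path may visit columns below
$i$. We claim that a legal infinite word with an even graph exists if and only
if there are a legal word $a_0\dots a_j$ and an index $i<j$ such that
\begin{itemize}
\item[(a)] $a_i=a_j$ and $P_{i,i}=P_{j,j}$, and
\item[(b)] neither $H_j$ nor $P_{i,j}$ has an odd cycle.
\end{itemize}

Suppose first that a legal infinite word has an even graph. Classify the pairs
$i<j$ by $(a_i,P_{i,i},P_{i,j})$. Ramsey's theorem gives $i_0<i_1<\cdots$ with
all pairs in one class. Put $i=i_0$ and $j=i_1$. Comparing $(i_0,i_1)$ with
$(i_1,i_2)$ gives (a), and clearly $H_j$ has no odd cycle. If $P_{i,j}$ had an
odd cycle, we could follow it forever and realise step $t=0,1,\dots$ by a path
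of the same colour from column $i_t$ to column $i_{t+1}$. This would be an odd
infinite path. So (b) holds.

Conversely, assume (a) and (b). The word
$a_0\dots a_i(a_{i+1}\dots a_j)^\omega$ is legal. Put $i_t=i+t(j-i)$, and let
$K_t$ be the subgraph induced by the columns $i_t,\dots,i_{t+1}$. Each $K_t$ is
a shifted copy of $K_0$. Moreover $H_{i_{t+1}}=H_{i_t}\cup K_t$, and the two
parts share only column $i_t$. Suppose that $H_{i_t}$ has no odd cycle and that
$P_{i_t,i_t}=P_{i,i}$, as is the case for $t=0$. Then the substitution in (S)
turns $H_{i_t}\cup K_t$ and $H_j=H_i\cup K_0$ into the same graph, up to a
shift. Hence $H_{i_{t+1}}$ has no odd cycle, and
\[
P_{i_{t+1},i_{t+1}}=P_{j,j}=P_{i,i},\qquad P_{i_t,i_{t+1}}=P_{i,j}.
\]
By induction this holds for all $t$. In particular, every infinite path that
stays within finitely many columns is even. Any other infinite path visits all
columns above its starting column. Cut it at its first visits to the columns
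$i_t$, for all large $t$. The piece from column $i_t$ to column $i_{t+1}$ lies
in $H_{i_{t+1}}$, so it gives an edge of $P_{i,j}$. These edges form an infinite
path of $P_{i,j}$ with the same colour, which is even by (b). This proves the
claim.

The algorithm guesses a legal word letter by letter, and at some point declares
the current position to be $i$ and saves $a_i$ and $P_{i,i}$. Apart from these,
it stores only the current letter $a_j$ and the summary of $H_j$ on column $j$
together with, once chosen, column $i$. The numbers $i$ and $j$ are not stored.
To append a letter, it adds the subgraph induced by columns $j$ and $j+1$,
rejects if there is an odd cycle, and takes the new summary. This is correct by
(S). It accepts when (a) and (b) hold. All graphs involved have at most $3|V|$
vertices, and their summaries and odd cycles are found by a search on pairs
(vertex, least colour so far). Savitch's theorem completes the proof.
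\end{proof}

\subsection{Complexity}

\begin{proposition}\label{prop:upper}
Let $n$ be the length of the input, let $B\ge1$ bound the absolute values of the
weights, and let $\ell$ bound the sizes of the skeletons in $\Phi$. Then
$\M,x_0\models\Phi$ can be decided in space polynomial in $n$, $B$ and
$2^{2^{O(\ell)}}$.
\end{proposition}

\begin{proof}
Let column $j$ consist of the vertices $((s,jB+h),q)$ with $0\le h<B$. Thus
$V=S\times\{0,\dots,B-1\}\times Q$, and edges join equal or adjacent columns.

Let $\kappa$ be the least integer above the counter value of $x_0$ and all
constants in $\Phi$, and let $\mu\ge1$ be the product of the moduli in $\Phi$.
The \emph{tag} of column $j$ is $(\min(j,\kappa),\,j\bmod\mu)$, and has $O(n)$
bits. It determines the next tag, the truth of the counter constraints
throughout the column, the transitions enabled there, and whether and where
$x_0$ lies in the column.

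A letter lists a tag, the values of $\lambda$ and $g$ on one column, and the
edges of $H$ that start in this column. Conditions (C1)--(C3) concern single
letters, and (C4) concerns single letters and adjacent pairs. Let $\Gamma$ and
$T$ impose these conditions. In addition, let $I$ require the tag $(0,0)$ and
let $T$ require consecutive tags. The legal infinite words are then exactly the
certificates, and the graph of such a word is $H$. Since
$|Q|\le n\,2^{2^{O(\ell)}}$ by Proposition~\ref{prop:dpa}, the result follows
from Proposition~\ref{prop:cert} and Lemma~\ref{lem:search}.
\end{proof}

The matching lower bounds need only two players, Verifier and Falsifier. The
reduction is given in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
With initial counter value $0$, model-checking the fixed formula
$\coal{\{\mathrm{Verifier}\}}\F\,\mathit{win}$ is \pspace-hard on OCGMs and
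\expspace-hard on SOCGMs. Model-checking $\coal{\{\mathrm{Verifier}\}}\Psi$,
where the LTL formula $\Psi$ is part of the input, is \twoexpspace-hard on
OCGMs.
\end{proposition}

\begin{theorem}[Vester]\label{thm:main}
On OCGMs as well as on SOCGMs, QATL$^*$ model-checking has
\twoexpspace-complete combined complexity. Its data complexity is
\pspace-complete on OCGMs and \expspace-complete on SOCGMs.
\end{theorem}

\begin{proof}
In Proposition~\ref{prop:upper} take $B=1$ for OCGMs and $B=2^n$ for SOCGMs. We
always have $\ell=O(n)$, and $\ell$ is constant for a fixed formula. This gives
the upper bounds. The lower bounds follow from Proposition~\ref{prop:lower},
since every OCGM is an SOCGM.
\end{proof}

Skeletons in QATL have bounded size, and the fixed formula of
Proposition~\ref{prop:lower} is in QATL. So the same two propositions give two
further results of \cite{Ves14}.

\begin{corollary}
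In both combined and data complexity, QATL model-checking is \pspace-complete
on OCGMs and \expspace-complete on SOCGMs.
\end{corollary}

\begin{corollary}
Solving two-player one-counter games with an LTL objective is
\twoexpspace-complete, for unit weights and for binary weights.
\end{corollary}

\section{Concluding remarks}

Each bound is governed by one number. The algorithm needs space polynomial in
the size of a column, and the reduction simulates as much space as the game is
able to subtract exactly. Table~\ref{tab:results} shows how the two match.

\begin{table}[ht]
\caption{The three cases of Theorem~\ref{thm:main}.}\label{tab:results}
\begin{center}\small
\begin{tabular}{ll|lll}
Formula & Weights & Column size and $D$ & Subtraction & Complete for\\\hline
fixed & unit & polynomial & path & \pspace\\
fixed & binary & exponential & one transition & \expspace\\
input & either & doubly exponential & timed loop & \twoexpspace
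\end{tabular}
\end{center}
\end{table}

The one substantial automata construction that remains is
Proposition~\ref{prop:dpa}. It does not involve the counter, and the original
proof uses it as well.

\appendix
\section{Full proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $L$ be a language in \pspace, \expspace{} or \twoexpspace, and let $w$ be an
input word. In polynomial time we build a deterministic one-tape Turing machine
that starts in state $q_0$ on cell $1$ of a blank tape, writes $w$, decides
whether $w\in L$, and then idles forever. We arrange that it scans a blank $\#$
in state $q_F$ at some time if and only if $w\in L$. Its head stays in the cells
$1,\dots,N$, where in the three cases
\[
N<n,\qquad N<2^n,\qquad N<2^{2^n},
\]
and $n\ge1$ is now the value of a fixed polynomial at $|w|$.

Let $\Delta$ consist of the tape symbols and the pairs of a control state and a
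tape symbol, and put $\mathit{acc}=(q_F,\#)$. Let $C_k(p)\in\Delta$ describe
cell $p\in\Z$ after $k$ steps. The transition table gives a map
$f:\Delta^3\to\Delta$ with $f(\#,\#,\#)=\#$ and
\[
C_{k+1}(p)=f\big(C_k(p-1),C_k(p),C_k(p+1)\big).
\]

\paragraph{The computation as a recurrence.}
Add a new symbol $\bot$. Put $f(\bot,\bot,\#)=(q_0,\#)$, and let $f$ take the
value $\#$ on all other triples containing $\bot$. For any integer $D>N$ define
\[
y_t=\bot\quad(t<0),\qquad y_t=f(y_{t-D-2},y_{t-D-1},y_{t-D})\quad(t\ge0).
\]
This recurrence produces the initial configuration by itself.

\begin{lemma}\label{lem:rec}
We have $y_0y_1\dots=\#^{D-1}\rho_0\rho_1\dots$, where
$\rho_k=C_k(0)\dots C_k(D)$. Hence $w\in L$ if and only if $y_t=\mathit{acc}$
for some $t\ge0$.
\end{lemma}

\begin{proof}
Note that $D\ge2$. The argument of $f$ is $(\bot,\bot,\bot)$ for $0\le t<D$, it
is $(\bot,\bot,\#)$ for $t=D$, and it is $(\bot,\#,\#)$ or $(\#,\#,\#)$ for
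$D<t<2D$. So the first $2D$ symbols are $\#^{D-1}\rho_0$. Continue by induction
on $t$. If $t$ is the position of cell $p$ in $\rho_{k+1}$, then $t-D-1$ is the
position of cell $p$ in $\rho_k$. The symbols on either side of it are
$C_k(p-1)$ and $C_k(p+1)$. This is true also for $p=0$ and $p=D$, since the
prefix and both ends of every row are blank. Thus $y_t=C_{k+1}(p)$.
\end{proof}

\paragraph{The game.}
There are three sinks $\mathit{win}$, $\mathit{lose}$ and $\mathit{stop}$, each
labelled with its name and having only a loop. The last one is not used until we
introduce the clock. In every other state the owner may \emph{resign}: Verifier
by moving to $\mathit{lose}$, and Falsifier by moving to $\mathit{win}$.
Unspecified weights are $0$, so no configuration is stuck. The remaining states
are as follows, where $d,d_0,d_1,d_2\in\Delta\cup\{\bot\}$.
\begin{itemize}
\item In the initial state, Verifier may take a loop of weight $+1$ or move to
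$[\mathit{acc}]$.
\item In state $[d]$, Verifier may move to any state $[d_2,d_1,d_0]$ with
$f(d_2,d_1,d_0)=d$.
\item In state $[d_2,d_1,d_0]$, Falsifier chooses $e\in\{0,1,2\}$ and enters a
module that subtracts $D+e$ and leads to $[d_e]$.
\end{itemize}
The \emph{payer} of this module is Falsifier if $d_e=\bot$, and Verifier
otherwise. Each negative transition of the module starts in a state of the
payer, whose only alternative there is to resign. If nobody resigns voluntarily,
the module is to behave as follows.
\begin{itemize}
\item[(M)] When it is entered with counter value $t\ge D+e$, the play reaches
$([d_e],t-D-e)$. When it is entered with $t<D+e$, the payer is forced to resign.
\end{itemize}

\begin{lemma}\label{lem:game}
Assume (M). If $w\in L$, Verifier can force a visit to $\mathit{win}$. If
$w\notin L$, Falsifier can prevent it.
\end{lemma}

\begin{proof}
Let $w\in L$. Verifier raises the counter to some $t$ with $y_t=\mathit{acc}$.
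She maintains $d=y_t$ at every configuration $([d],t)$ by choosing
$d_e=y_{t-D-e}$ for $e=0,1,2$. Unless Falsifier resigns earlier, the counter
decreases until a module is entered with $t<D+e$. Then $d_e=\bot$, so Falsifier
is the payer and must resign.

Let $w\notin L$. Falsifier maintains $d\ne y_t$ at every configuration
$([d],t)$. This holds at the first one by Lemma~\ref{lem:rec}. If
$f(d_2,d_1,d_0)=d\neq y_t$, then $d_e\ne y_{t-D-e}$ for some $e$, and he chooses
this $e$. If $t\ge D+e$, the invariant is preserved. Otherwise
$d_e\ne y_{t-D-e}=\bot$, so Verifier is the payer. Thus Falsifier never has to
resign.
\end{proof}

For \pspace, take $D=n$ and let the module be a path of $D+e$ transitions of
weight $-1$. For \expspace, take $D=2^n$ and let it be one transition of weight
$-(D+e)$. Both satisfy (M) and give models of polynomial size. This proves the
first two claims of the proposition.

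\paragraph{The clock.}
Let $m=2^n$. Consider a register with $m$ bits, initially all zero, which is
incremented forever modulo $2^m$, one bit at a time. A \emph{tick} reads the bit
at the current address $a$, initially $0$, and flips it. The next address is
$(a+1)\bmod m$ if the bit read was $1$, and $0$ otherwise. Record a tick as a
\emph{block} $b_0b_1\dots b_n$, where $b_0$ is the bit read and $b_1\dots b_n$
is $a$ in binary, least significant digit first. The \emph{clock sequence} is
the sequence of these blocks.

The block $11\dots1$ occurs exactly when the register overflows, and this
restores the initial register and address. It therefore occurs exactly at every
$D$th tick, for some $D\ge2^m>N$. We use this $D$, which the reduction need not
compute.

Each block of the clock sequence is determined by the earlier ones through two
rules, in which $\oplus$ is exclusive or and an empty conjunction is true.
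\begin{itemize}
\item[(R1)] For $1\le i\le n$, its bit $b_i$ is $1$ if and only if there is an
earlier block and the latest one satisfies
$\gamma_i:=b_0\wedge\big(b_i\oplus(b_1\wedge\dots\wedge b_{i-1})\big)$.
\item[(R2)] Its bit $b_0$ is $1$ if and only if there is an earlier block with
the same address and the latest such block satisfies $\neg b_0$.
\end{itemize}

The module now starts with $e$ transitions of weight $-1$, and then repeats the
following round.
\begin{enumerate}
\item From a state labelled $\mathit{blk}$, Verifier writes a block in $n+1$
moves. She writes a bit by moving to a state with or without the label
$\mathit{one}$.
\item The state of the last bit belongs to Falsifier, who either moves to
$\mathit{stop}$ or continues to a state of the payer.
\item The payer takes a transition of weight $-1$. It leads to $[d_e]$ if the
block was $11\dots1$, and to a new round otherwise.
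\end{enumerate}
Within a block, the state records only the position, the current bit, and
whether all bits so far were $1$. So a module has $O(n)$ states. As long as the
blocks written since the start of the play follow the clock sequence, every
completed pass through a module takes exactly $D$ rounds, and (M) holds.

\paragraph{The formula.}
Only the last block before $\mathit{stop}$ has to be checked. Read $b_i$ as the
LTL formula $\X^{i+1}\mathit{one}$, also inside $\gamma_i$, and define
\begin{align*}
\mathit{last}&:=\mathit{blk}\wedge\X^{n+2}\mathit{stop},\\
\hat b_i&:=\F(\mathit{last}\wedge b_i),\\
\mathit{same}&:=\mathit{blk}\wedge
   \textstyle\bigwedge_{i=1}^n(b_i\leftrightarrow\hat b_i),\\
\mathit{Prev}(\alpha,\gamma)&:=
   \F\big(\alpha\wedge\gamma\wedge\X(\neg\alpha\U\mathit{last})\big),\\
\mathit{ok}&:=\textstyle\bigwedge_{i=1}^n
   \big(\hat b_i\leftrightarrow\mathit{Prev}(\mathit{blk},\gamma_i)\big)
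   \wedge\big(\hat b_0\leftrightarrow\mathit{Prev}(\mathit{same},\neg b_0)\big),\\
\Psi&:=\F\,\mathit{win}\vee(\F\,\mathit{stop}\wedge\mathit{ok}).
\end{align*}
Consider a play that reaches $\mathit{stop}$. The formula $\mathit{last}$ holds
exactly at the start of its last block. Up to that position, $\hat b_i$ gives
bit $i$ of this block, so $\mathit{same}$ marks the blocks that have the same
address. At the start of the play, $\mathit{Prev}(\alpha,\gamma)$ says that
$\alpha$ holds somewhere strictly before $\mathit{last}$, and that $\gamma$
holds at the latest such position. Hence the play satisfies $\mathit{ok}$
exactly when its last block obeys (R1) and (R2).

If $w\in L$, Verifier writes the clock sequence and otherwise plays as in
Lemma~\ref{lem:game}. The play reaches $\mathit{win}$, or it reaches
$\mathit{stop}$ and satisfies $\mathit{ok}$. In both cases $\Psi$ holds.

If $w\notin L$, Falsifier plays as in Lemma~\ref{lem:game}, and moves to
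$\mathit{stop}$ after the first block, if any, that differs from the clock
sequence. Until then (M) holds, so $\mathit{win}$ is never reached. If he does
stop, the last block violates (R1) or (R2), because all earlier blocks are
correct. So $\Psi$ fails.

The model is an OCGM, and both it and $\Psi$ can be constructed in polynomial
time. This proves \twoexpspace-hardness. \qed

\end{document}
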